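\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\Var{{\bf Var}}
\def\ii{{\bf i}}
\def\d{\mathrm{d}}
\def\bbr{{\mathbb R}}
\def\cQ{{\cal Q}}
\def\cR{{\cal R}}
\def\ve{\varepsilon}
\def\wh{\widehat}
\def\wt{\widetilde}

\begin{document}
\title{Efficient signal estimation under an unknown L\'evy noise and the exceptional sampling frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodic signal with zero mean is observed in L\'evy noise during $n$ periods, $p\le n^{a}$ times per period. Let $I$ be the Fisher information of one noise increment and $v=nI/p$. We construct a James--Stein procedure which uses neither the law of the noise nor the smoothness of the signal. On a Sobolev ball of order $k$ it attains, as $n\to\infty$, the exact minimax risk of a statistician who knows both, namely the Pinsker bound with noise level $1/v$. This holds uniformly over all L\'evy processes of at most polynomial scale, without assumptions of symmetry, moments or a Gaussian part. It covers all $p$ such that $n^{1/a}\le v\le p^{2k}\min(p,n)/\ln^2n$, except those in $O(\ln\ln n)$ octaves which depend on the noise. For $a\ge12$ no estimator can reduce the order $\ln\ln n$ in this uniform statement. For stable noises there are no exceptional octaves.
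\end{abstract}

{\bf AMS (2010) Subject Classification: primary 62G08; secondary 62G20, 60G51}

\section{Introduction}\label{sec:In}

Let an unknown $1$-periodic signal $S$ be received during $n$ periods,
\begin{equation}\label{model}
\d y_t=S(t)\,\d t+\d\xi_t\,,\qquad 0\le t\le n\,,
\end{equation}
where $\xi$ is a L\'evy process with unknown distribution. We wish to recover $S$ from the values of $y$ recorded $p$ times per period.

Pchelintsev, Pchelintsev and Pergamenshchikov \cite{PPP} used \eqref{model} to describe saturated impulse noise, that is, noise with an infinite L\'evy measure. For continuous observations they showed that a shrinkage model selection procedure is asymptotically efficient for the robust risk, the maximum of the risk over noises with bounded variance. Related results for discrete data and for small noise are given in \cite{KP,PPPo,BCP}. In \cite{PPP} the least favorable noise is Brownian, so the efficiency bound is that of Pinsker \cite{Pi} and depends on the variance only. It does not tell how well $S$ can be estimated under the noise which is actually present. A continuous record displays every jump, and we therefore study this question for sampled data.

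For regression with a fixed regular error density, the variance in the Pinsker bound has to be replaced by the inverse Fisher information; see Golubev \cite{Go} and Efromovich \cite{Ef}. The idea that such a bound can be reached without knowing the density is due to Stein \cite{St}, and was carried out for parametric problems in \cite{Be,Sto,Bi}. These results keep the error law fixed. Finite sample adaptation is more delicate: Gupta, Lee and Price \cite{GLP} attain a smoothed Fisher information for symmetric laws, while Compton and Valiant \cite{CV} show that in general even the order of the best error cannot be attained adaptively. In \eqref{model} the law of an increment changes with $p$. It need not converge under any normalization, and it may have more modes than there are observations. Known high frequency results, such as \cite{AJ,GLM}, concern finitely many parameters and rely on a Brownian or stable leading part.

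The aim of this paper is to obtain efficiency for each individual L\'evy noise with a single estimator. Let $I$ be the Fisher information for the location of $\xi_{1/p}$ and $v=nI/p$. We assume that $S$ has zero mean, that $p$ and the scale of the noise are at most polynomial in $n$, and that $v$ lies in the range \eqref{adm}. We prove that the minimax risk for a known noise on a Sobolev ball is equivalent to
$$
l_k(r)\,v^{-2k/(2k+1)}\,,
$$
where $l_k(r)$ is the Pinsker constant, and that our estimator attains it. The only exceptions are frequencies $p$ from $O(\ln\ln n)$ octaves. For the standard Cauchy noise, for instance, $v=np/2$, so that the rate itself improves with $p$. We also prove that the exceptions cannot be removed: for every estimator there is a noise, depending on $n$, for which it loses an unbounded factor on a set of frequencies of logarithmic measure at least $c\ln\ln n$.

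The main tool is a property of infinitely divisible laws (Propositions \ref{Pr.bands} and \ref{Pr.core}). Outside a bounded number of short bands of time scales, almost all the Fisher information of an increment is carried by the set where its density is within a small power of $n$ of its maximum. This set may be badly scattered, but the score on it can be learned from the large values of the empirical characteristic function.

Section \ref{sec:Mod} describes the noise and the sampling frequencies. The estimator is constructed in Section \ref{sec:Imp}, and the main results are stated in Section \ref{sec:Ae}. Section \ref{sec:Fi} studies the Fisher information of the increments, and Section \ref{sec:VT} gives the van Trees inequality. The main results are proved in Section \ref{sec:Prf}, and auxiliary statements in the Appendix.

\section{Noise process model}\label{sec:Mod}

Let $Q$ be the distribution of a L\'evy process $\xi$ with Gaussian coefficient $\sigma_1\ge0$, L\'evy measure $\Pi$ and any drift. Then $|\E e^{\ii u\xi_t}|=e^{-t\Psi(u)}$, where $\ii=\sqrt{-1}$ and
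$$
\Psi(u)=\frac{\sigma_1^2u^2}{2}+\int(1-\cos ux)\,\Pi(\d x)\,.
$$
The function $\sqrt\Psi$ is subadditive. We fix $a\ge2$ and denote by $\cQ_n$ the family of all $Q$ such that
\begin{equation}\label{scale}
\Psi(u)\le1\quad\mbox{for}\quad|u|\le n^{-a}\,.
\end{equation}
Since $\Psi$ is continuous, every fixed L\'evy process belongs to $\cQ_n$ for large $n$.

Put $\Delta=1/p$. The data are the increments $X_{l,j}$ of $y$ over the $j$th cell of the $l$th period, $1\le j\le p$, $1\le l\le n$. They are independent, and $X_{l,j}$ is distributed as $\theta_j+\xi_\Delta$, where $\theta_j=\int_{(j-1)\Delta}^{j\Delta}S(t)\,\d t$.

The mean of $S$ cannot be separated from the drift of $\xi$. For an integer $k\ge1$ and $r>0$ we therefore consider the set $W_{k,r}$ of $1$-periodic functions with
$$
\int_0^1S(t)\,\d t=0\quad\mbox{and}\quad\sum_{i=0}^k\|S^{(i)}\|^2\le r\,,
$$
where $\|\cdot\|$ is the norm of ${\bf L}_2[0,1]$. We set
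$$
\cR_Q(\wh S)=\sup_{S\in W_{k,r}}\E_{Q,S}\|\wh S-S\|^2
\quad\mbox{and}\quad
\cR^*_Q=\inf_{\wh S}\cR_Q(\wh S)\,.
$$
Both quantities depend on $n$ and $p$. The estimators in the infimum may use $Q$, $k$ and $r$.

For an absolutely continuous density $f$ with score $s=-f'/f$ we write $I_q(f)=\int|s|^qf$. Let $I=I_2(f)$, where $f$ is the density of $\xi_\Delta$, and $I=\infty$ if there is no such density. Put $v=n\Delta I$. We call the frequency $p$ {\em admissible} if
\begin{equation}\label{adm}
p\le n^a\quad\mbox{and}\quad n^{1/a}\le v\le\frac{p^{2k}\min(p,n)}{\ln^2n}\,.
\end{equation}
In particular $I$ must be finite, so that a compound Poisson noise with $\sigma_1=0$ has no admissible frequencies. The upper bound for $v$ is discussed in Section \ref{sec:Ae}.

Throughout the paper
$$
L=\ln^{16}n\,,\qquad\Omega=\exp(\ln^2n)\,,\qquad\ve=1/200\,.
$$
The letters $C,c$ denote positive constants. These constants, the terms $O(\cdot)$ and $o(\cdot)$, and the meaning of ``large $n$'' depend only on $a,k,r$, unless a particular noise family or a further parameter has been fixed. The Lebesgue measure of a set $B$ is $|B|$. Let
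$$
\Lambda(z)=\{u:\Psi(u)\le z\}\quad\mbox{and}\quad G(z)=|\Lambda(z)|\,\sup\Lambda(z)\,.
$$
We call $p$ {\em regular} if $p\ge L$ and the following two conditions hold.

\medskip
${\bf R}_1)$ {\em $\Psi(u)\ge pL\ln|u|$ for $|u|\ge\Omega$.}

${\bf R}_2)$ {\em $G(pL)\le n^{\ve}\,G(p/L)$.}
\medskip

\noindent Whatever the noise, they can fail only for few admissible frequencies.

\begin{proposition}\label{Pr.bands}
For large $n$ and every $Q\in\cQ_n$, the admissible frequencies which are not regular are covered by at most $C$ intervals of the form $[x,x\ln^{64}n]$.
\end{proposition}

\begin{proposition}\label{Pr.ex}
For large $n$ all admissible frequencies are regular in each of the following cases.

(i) $\sigma_1^2\ge\underline\sigma_n$ and $\Var\,\xi_1\le\overline\sigma_n$, where $\underline\sigma_n$ and $\overline\sigma_n$ are given sequences of the form $n^{o(1)}$. This includes the noise family of \cite{PPP}.

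(ii) $Q$ is fixed and $\ln\Psi(u)/\ln u\to\alpha>0$ as $u\to\infty$. This includes the stable processes.
\end{proposition}

\section{Improved estimation}\label{sec:Imp}

Let $m=\lceil n/\ln n\rceil$ and $\tau=n^{-1/3}$. The procedure has four steps.

{\em The score.} From the first cell of the first $m$ periods we compute
$$
\wh\varphi(u)=\frac1m\sum_{l=1}^me^{\ii uX_{l,1}}\,,\qquad
\wh\Lambda=\{|u|\le\Omega:\ |\wh\varphi(u)|>2\tau\}\,,
$$
and then, with $\kappa=n^{-1/30}|\wh\Lambda|$,
$$
\wh f(x)=\frac1{2\pi}\int_{\wh\Lambda}e^{-\ii ux}\wh\varphi(u)\,\d u\,,\qquad
\wh s=-\frac{\wh f\,\wh f'}{\wh f^2+\kappa^2}\,,\qquad
\wh I=\frac1m\sum_{l=m+1}^{2m}\wh s\,'(X_{l,1})\,.
$$
Thresholding of this kind is used for density estimation in \cite{DJM}.

{\em The preliminary estimate.} Let $\wh u$ be the largest point of the grid $\Omega^{-1}{\mathbb Z}\cap(0,\Omega]$ at which $|\wh\varphi|\ge1/2$, and let
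$$
\alpha_j=\arg\Big(\frac1{m\,\wh\varphi(\wh u)}\sum_{l=2m+1}^{3m}e^{\ii\wh uX_{l,j}}\Big)\in(-\pi,\pi]\,.
$$
Let $\nabla$ be the difference operator in $j$ and $K=\lceil\ln\ln n\rceil$. We look for a $p$-periodic real sequence $(\wt\beta_j)$ such that
\begin{equation}\label{lift}
\wh u\wt\beta_1=\alpha_1\,,\qquad\wh u\wt\beta_j\equiv\alpha_j\ ({\rm mod}\ 2\pi)\,,\qquad\max_j|\wh u\,\nabla^K\wt\beta_j|<\pi\,.
\end{equation}
There is at most one. Indeed, the difference of two solutions is annihilated by $\nabla^K$, so it is a periodic polynomial which vanishes at $j=1$. Unwrapping by differences of high order is taken from \cite{BKR}.

{\em The correction.} As in \cite{Sto,Bi}, we make one Newton step:
\begin{equation}\label{Z}
Z_j=\wt\beta_j+\frac{1}{(n-3m)\wh I}\sum_{l=3m+1}^n\wh s(X_{l,j}-\wt\beta_j)\,,\qquad1\le j\le p\,.
\end{equation}
These variables follow a regression model whose errors have the efficient variance.

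\begin{theorem}\label{Th.Z}
Let $n$ be large, $Q\in\cQ_n$, $S\in W_{k,r}$, and let $p$ be admissible and regular. There are an event $A$, determined by the first $2m$ periods, and random variables $\zeta_1,\dots,\zeta_p$ with the following properties.

(i) With probability at least $1-2\exp(-n^{1/4})$, the event $A$ occurs and $Z_j=\theta_j-\theta_1+\zeta_j$ for all $j$.

(ii) On $A$ we have $\wh I=I(1+O(1/\ln n))$ and, conditionally on the first $2m$ periods, the $\zeta_j$ are i.i.d. with
$$
\Var\,\zeta_j=\frac{1+O(1/\ln n)}{nI}\quad\mbox{and}\quad\E(\zeta_j-\E\zeta_j)^4\le\frac{C}{(nI)^2}\,.
$$
\end{theorem}

{\em The shrinkage.} Let $\phi_{2h}(t)=\sqrt2\cos2\pi ht$, $\phi_{2h+1}(t)=\sqrt2\sin2\pi ht$, $h(i)=[i/2]$ and $t_j=(j-1/2)\Delta$. For $1\le h(i)<p/2$ put
$$
w_i=\sum_{j=1}^pZ_j\phi_i(t_j)\quad\mbox{and}\quad\gamma_i=\frac{\sin(\pi h(i)/p)}{\pi h(i)/p}\in[2/\pi,1]\,.
$$
We divide these indices into the nonempty blocks $B_b=\{i:h_b\le h(i)<h_{b+1}\}$, where $h_b=(1+1/\ln n)^b$, and denote their sizes by $d_b\ge2$. In each block we apply the James--Stein rule \cite{JS,CT}:
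\begin{equation}\label{JS}
c_i^*=\Big(1-\frac{d_b\,\wh\sigma^2}{\sum_{i'\in B_b}w_{i'}^2}\Big)_+\frac{w_i}{\gamma_i}\,,\quad i\in B_b\,,\qquad
\wh\sigma^2=\Big(1+\frac1{\sqrt{\ln n}}\Big)\frac{p}{n\wh I}\,.
\end{equation}
The estimator $S^*$ is the projection of $\sum_ic_i^*\phi_i$ on the ball $\{\|S\|\le\ln n\}$. If $\wh I\le0$, or if one of the steps cannot be performed, we put $S^*=0$. Note that $S^*$ does not depend on $Q$, $k$, $r$ or $a$.

\section{Asymptotic efficiency}\label{sec:Ae}

We recall the Pinsker constant
$$
l_k(r)=((2k+1)r)^{1/(2k+1)}\Big(\frac{k}{\pi(k+1)}\Big)^{2k/(2k+1)}\,.
$$
The lower bound is of the classical type (cf. \cite{Go,GL}).

\begin{theorem}\label{Th.low}
Uniformly over all $Q$, $n$ and $p$ with finite $v$, as $v\to\infty$,
$$
\cR^*_Q\ge(1-o(1))\,l_k(r)\,v^{-2k/(2k+1)}\,.
$$
\end{theorem}

\noindent Our first main result is that this bound is attained without knowledge of the noise.

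\begin{theorem}\label{Th.up}
Uniformly over $Q\in\cQ_n$ and admissible regular $p$, as $n\to\infty$,
$$
\cR_Q(S^*)\le(1+o(1))\,l_k(r)\,v^{-2k/(2k+1)}\,.
$$
\end{theorem}

\noindent Together with Proposition \ref{Pr.bands} the two theorems give the following statement.

\begin{corollary}\label{Co.main}
For large $n$ and every $Q\in\cQ_n$ there is a set ${\cal E}_n(Q)$ of frequencies with
$$
\sum_{p\in{\cal E}_n(Q)}\frac1p\le C\ln\ln n
$$
such that, uniformly over $Q\in\cQ_n$ and admissible $p\notin{\cal E}_n(Q)$,
\begin{equation}\label{eff}
\cR_Q(S^*)\sim\cR_Q^*\sim l_k(r)\,v^{-2k/(2k+1)}\quad\mbox{as}\quad n\to\infty\,.
\end{equation}
In the cases of Proposition \ref{Pr.ex} the set ${\cal E}_n(Q)$ can be taken empty.
\end{corollary}

\begin{remark}
In case (i) of Proposition \ref{Pr.ex} we have $n/\Var\,\xi_1\le v\le n/\sigma_1^2$, and the first inequality is strict unless the noise is Gaussian. So, for fixed $\delta>0$, \eqref{eff} holds for all $n^{\delta+1/(2k+1)}\le p\le n^a$, uniformly over the family of \cite{PPP}. For a fixed $\alpha$-stable noise, scaling gives $v=I_*\,n\,p^{2/\alpha-1}$, where $I_*$ is the Fisher information of $\xi_1$. For the standard Cauchy noise $v=np/2$, and \eqref{eff} holds for $n^{\delta+1/(2k)}\le p\le n^a$.
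\end{remark}

The second main result shows that the size of the exceptional set has the right order.

\begin{theorem}\label{Th.imp}
Let $a\ge12$ and let $n$ be large. For each $p$ let $\wh S_p$ be any estimator, which may depend on $k$ and $r$ but not on the noise. Then there are $Q\in\cQ_n$ and a set ${\cal E}$ of admissible frequencies such that
$$
\sum_{p\in{\cal E}}\frac1p\ge\frac{\ln\ln n}{500}
\quad\mbox{and}\quad
\cR_Q(\wh S_p)\ge c\,(\ln n)^{1/6}\,\cR^*_Q\quad\mbox{for all }p\in{\cal E}\,.
$$
\end{theorem}

Finally, the upper bound for $v$ in \eqref{adm} cannot be relaxed by a power of $n$. The signal $\sin2\pi pt$ leaves no trace in the data, so $\cR_Q^*\ge cp^{-2k}$, and \eqref{eff} is false when $v/p^{2k+1}\to\infty$. The restriction by $np^{2k}$ is needed because of lattice noises.

\begin{proposition}\label{Pr.lat}
Let $a\ge4$, $0<\delta<1$ and let $n$ be large. There is $Q\in\cQ_n$ such that for all $n^2\le p\le n^{2+\delta/(2k+2)}$
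$$
v\le n^{1+\delta}p^{2k}\quad\mbox{and}\quad\cR^*_Q\ge c\,n\,v^{-2k/(2k+1)}\,.
$$
\end{proposition}

\section{Fisher information for the L\'evy processes}\label{sec:Fi}

We use three known properties of the Fisher information. For (ii) see \cite{Zh}, and for inequalities of type (iii) see \cite{BCG,Bo,LT}. Proofs are included in the Appendix.

\begin{lemma}\label{Le.F}
Let $f$ be an absolutely continuous density with characteristic function $\varphi$.

(i) $I_q(f*\nu)\le I_q(f)$ for $q\ge1$ and every probability measure $\nu$.

(ii) If $I_2(f)<\infty$, then $u^2|\varphi(u)|^2\le I_2(f)(1-|\varphi(u)|^2)$ for all $u$.

(iii) If $f=g^{*6}$, where $g$ is an absolutely continuous density with $b=\int|g'|<\infty$, then $I_4(f)\le225\,b^4$.
\end{lemma}

In the rest of this section $n$ is large, $Q\in\cQ_n$ and $p$ is regular. Put $\Lambda=\Lambda(pL)$ and $\Lambda_0=\Lambda(p/L)$. Let $U,U_0$ be the largest points of these sets and $V,V_0$ their measures. By \eqref{scale}, ${\bf R}_1)$ and ${\bf R}_2)$,
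\begin{equation}\label{UV}
n^{-a}\le U_0\le U\le n^\ve U_0\,,\qquad n^{-a}\le V_0\le V\le n^\ve V_0\,,\qquad U<\Omega\,.
\end{equation}
Using $\Delta\Psi>L$ outside $\Lambda$, and ${\bf R}_1)$ for $|u|\ge\Omega$, we get
\begin{equation}\label{tail}
\int_{\bbr\setminus\Lambda}(1+|u|)^4e^{-\Delta\Psi(u)/3}\,\d u\le e^{-L/4}\,.
\end{equation}
Hence $\xi_\Delta$ has a density $f$ with
\begin{equation}\label{fder}
\|f^{(i)}\|_\infty\le CU^iV\,,\qquad0\le i\le3\,.
\end{equation}
Let $s$ be its score and $s_\kappa=-ff'/(f^2+\kappa^2)$.

\begin{proposition}\label{Pr.core}
We have $n^{-2\ve}U^2\le I\le CU^2$. Moreover, for $0<\kappa\le2n^{-1/30}V$,
\begin{equation}\label{core}
\int(s-s_\kappa)^2f\le\frac{CI}{\ln^2n}\,.
\end{equation}
\end{proposition}

\begin{proof}
{\em Step 1: separation of rare jumps.} We measure the size of $x\in\bbr$ by
$$
\varrho(x)=\Big(\frac1{V_0}\int_{\Lambda_0}(1-\cos ux)\,\d u\Big)^{1/2}\,.
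$$
This function is even, continuous and subadditive. The Plancherel identity gives $\int(1-\varrho^2)^2=2\pi/V_0$, so the set $E=\{\varrho^2\le1/2\}$ satisfies $|E|\le8\pi/V_0$.

Put $\rho=L^{-1/4}$ and $\Gamma=\{x:\ \varrho(x)>\rho\ \mbox{or}\ |x|>n^a\}$. Averaging $\Psi$ over $\Lambda_0$ gives $\Delta\int\varrho^2\,\d\Pi\le1/L$. Averaging it over $[0,n^{-a}]$ and using \eqref{scale} gives
\begin{equation}\label{mom}
\Pi(|x|>n^a)\le C\quad\mbox{and}\quad\sigma_1^2+\int_{|x|\le n^a}x^2\,\Pi(\d x)\le Cn^{2a}\,.
\end{equation}
Since $\Delta\le1/L$, it follows that $\mu=\Delta\Pi(\Gamma)\le2L^{-1/2}$. Let $\xi^0$ be the process $\xi$ with its jumps in $\Gamma$ removed. Its function $\Psi^0$ satisfies $\Delta\Psi-1\le\Delta\Psi^0\le\Delta\Psi$. Denote by $f_0$ the density of $\xi^0_\Delta$.

{\em Step 2: moments of the score.} Let $g$ and $\chi$ be the density and the characteristic function of $\xi^0_{\Delta/6}-\E\xi^0_{\Delta/6}$. By \eqref{mom}, $|\chi'(u)|\le Cn^{2a}|u\chi(u)|$. Fix a smooth function $\omega$ equal to one on $[-1,1]$ and supported in $[-2,2]$. We split $g=g_1+g_2$ according to $\chi=\chi\,\omega(\cdot/U)+\chi\,(1-\omega(\cdot/U))$.

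The function $g_1$ is the convolution of $g$ with a fixed Schwartz kernel rescaled by $U$, so $\int|g_1'|\le CU$. For $F(u)=u\chi(u)(1-\omega(u/U))$, the Cauchy--Schwarz inequality, the Plancherel identity and \eqref{tail} give
$$
\int|g_2'|\le C\Big(\int|F|^2+|F'|^2\Big)^{1/2}\le Cn^{2a}e^{-L/8}\le U\,.
$$
By Lemma \ref{Le.F} (i) and (iii),
\begin{equation}\label{I4}
I^2\le I_4(f)\le I_4(f_0)\le CU^4\,.
\end{equation}
Lemma \ref{Le.F} (ii) at $u=U_0$ gives $I\ge U_0^2\ge n^{-2\ve}U^2$. This proves the first assertion and shows that $I_4(f)\le nI^2$.

{\em Step 3: concentration of $\xi^0$.} Let $Y$ be the difference of two independent copies of $\xi^0$. For $t\le\Delta$,
$$
\E\varrho^2(Y_t)=\frac1{V_0}\int_{\Lambda_0}(1-e^{-2t\Psi^0(u)})\,\d u\le\frac2L\,,
$$
so that $\P(\varrho(Y_t)\ge\rho)\le1/4$. Let $T=\inf\{t:\varrho(Y_t)>2\rho\}$. The strong Markov property gives
$$
\frac34\,\P(T\le\Delta)\le\P(\varrho(Y_\Delta)\ge\rho)\le\frac14\,.
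$$
Every jump $x$ of $Y$ has $\varrho(x)\le\rho$, hence $\varrho(Y_T)\le3\rho$. Restarting the process at successive times of this kind, we obtain $\P(\varrho(Y_\Delta)>3q\rho)\le3^{-q}$ for every integer $q\ge1$. From now on $q=\lceil\ln n\rceil$. Then $\P(Y_\Delta\notin E)\le1/n$, and so for some $x_0$
\begin{equation}\label{conc}
\P(\xi^0_\Delta\notin x_0+E)\le1/n\,.
\end{equation}

{\em Step 4: the removed jumps carry little information.} We claim that
\begin{equation}\label{wild}
\Big(\int\frac{(f'-e^{-\mu}f_0')^2}{f}\Big)^{1/2}\le\frac{C\sqrt I}{\ln n}\,.
\end{equation}
Suppose that $\mu>0$, since otherwise there is nothing to prove. Let $\nu$ be the normalized restriction of $\Pi$ to $\Gamma$, and let $N$ be the number of jumps in $\Gamma$ up to time $\Delta$. It is a Poisson variable with mean $\mu$. Put $F_i=\mu^if*\nu^{*i}$. Comparing characteristic functions, we find
\begin{equation}\label{series}
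e^{-\mu}f_0=f+\sum_{i\ge1}\frac{(-1)^i}{i!}F_i\,,
\end{equation}
and the differentiated series converges uniformly. The formula $f=\sum_j\P(N=j)f_0*\nu^{*j}$ shows that, almost everywhere,
$$
F_i(x)=f(x)\,\E\big(N(N-1)\cdots(N-i+1)\,\big|\,\xi_\Delta=x\big)\,.
$$
Let $q'=q/(q-1)$. By the H\"older and Jensen inequalities and Lemma \ref{Le.F} (i),
\begin{align*}
\int\frac{(F_i')^2}{f}
&\le\Big(\int\Big|\frac{F_i'}{F_i}\Big|^{2q'}F_i\Big)^{1/q'}\Big(\int\Big(\frac{F_i}{f}\Big)^{q+1}f\Big)^{1/q}\\
&\le\big(\mu^iI_{2q'}(f)\big)^{1/q'}\big(\E N^{i(q+1)}\big)^{1/q}\,.
\end{align*}
Interpolation between the second and fourth moments gives
$$
I_{2q'}(f)^{1/q'}\le I\,(I_4(f)/I^2)^{1/q}\le eI\,.
$$
As $\mu\le1$, the moment $\E N^j$ is at most the number of partitions of a set of $j$ elements, which is at most $j^j$. Therefore $\int(F_i')^2/f\le eI\mu^{i/2}(2qi)^{2i}$. By \eqref{series} and $i^i\le e^i\,i!$, the left side of \eqref{wild} does not exceed
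$$
\sqrt{eI}\,\sum_{i\ge1}(2eq\mu^{1/4})^i\,.
$$
Since $\mu^{1/4}\le2/\ln^2n$, this proves \eqref{wild}.

{\em Step 5: conclusion.} We have $s-s_\kappa=sw$ with $w=\kappa^2/(f^2+\kappa^2)\le1$. From $f\ge e^{-\mu}f_0$ we get $f_0w\le2fw\le\kappa$. So \eqref{conc} and \eqref{UV} give
$$
\int f_0w\le\kappa|E|+1/n\le Cn^{\ve-1/30}\,.
$$
Hence, by \eqref{I4},
$$
\int\frac{(e^{-\mu}f_0')^2}{f}w^2\le\int\frac{(f_0')^2}{f_0}w^2\le\Big(I_4(f_0)\int f_0w\Big)^{1/2}\le CIn^{5\ve/2-1/60}\,.
$$
The last exponent is negative. Together with \eqref{wild} this yields \eqref{core}.
\end{proof}

\section{The van Trees inequality for sampled data}\label{sec:VT}

\begin{lemma}\label{Le.VT}
Let $v<\infty$ and $S=\sum_{i=2}^dc_i\phi_i$. Suppose that the $c_i$ are independent and have compactly supported, continuously differentiable densities with finite Fisher informations $J_i$. Then the Bayes risk of every estimator is at least $\sum_{i=2}^d(v+J_i)^{-1}$.
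\end{lemma}

\begin{proof}
When the other coefficients are fixed, the data form a product of location families with finite Fisher information. By the Cauchy--Schwarz inequality the information for $c_i$ is
$$
nI\sum_{j=1}^p\Big(\int_{(j-1)\Delta}^{j\Delta}\phi_i(t)\,\d t\Big)^2\le nI\Delta=v\,.
$$
The van Trees inequality \cite{GL} states that the Bayes quadratic risk for a real parameter is at least the inverse of the sum of the mean information in the data and the information of the prior. We apply it to each $c_i$ and add the results.
\end{proof}

\section{Proofs}\label{sec:Prf}

\subsection{Proof of Theorem \ref{Th.Z}}

Put $\beta_j=\theta_j-\theta_1$ and $\eta_{l,j}=X_{l,j}-\beta_j$. These variables are i.i.d. and distributed as $\theta_1+\xi_\Delta$. The results of Section \ref{sec:Fi} are invariant under shifts, so we now write $f$, $s$ and $\varphi$ for the density, the score and the characteristic function of $\eta_{1,1}$.

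Let $B=\{|u|\le\Omega:|\wh\varphi(u)-\varphi(u)|>\tau\}$. We define $A$ as the event on which $B$ contains no grid point, $|B|\le e^{-L}$ and
\begin{equation}\label{slope}
\Big|\wh I-\int\wh s\,'f\Big|\le\tau\|\wh s\,'\|_\infty\,.
\end{equation}
By the Hoeffding inequality, a given $u$ lies in $B$ with probability at most $4e^{-m\tau^2/4}$, and \eqref{slope} fails with probability at most $2e^{-m\tau^2/2}$. Here $m\tau^2\ge n^{1/3}/\ln n$. A union bound over the grid and the Markov inequality for $|B|$ give $\P(A^c)\le\exp(-n^{1/4})$. From now on we condition on the first $2m$ periods and work on $A$.

{\em The score.} We have $\Lambda_0\setminus B\subset\wh\Lambda\subset\Lambda\cup B$, so $V_0/2\le|\wh\Lambda|\le2V$ and
$$
n^{-1/25}V\le\kappa\le2n^{-1/30}V\,.
$$
On $\Lambda\setminus B$ we have $|\wh\varphi\,{\bf1}_{\wh\Lambda}-\varphi|\le3\tau$. By \eqref{tail} and \eqref{UV}, for $0\le i\le3$,
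$$
\|\wh f^{(i)}-f^{(i)}\|_\infty\le3\tau U^iV+2\Omega^3e^{-L}+e^{-L/4}\le C\tau U^iV\,.
$$
For $i\le2$ the $i$th derivative of $x/(x^2+\kappa^2)$ is bounded by $C\kappa^{-i-1}$. Using \eqref{fder} and $U\le n^\ve\sqrt I$, we obtain
\begin{equation}\label{sder}
\|\wh s^{(i)}\|_\infty\le C\big(n^{1/20}\sqrt I\big)^{i+1}\,,\qquad i=0,1,2\,,
\end{equation}
and $\|\wh s-s_\kappa\|_\infty\le C\tau n^{1/10}\sqrt I$. Proposition \ref{Pr.core} now gives
\begin{equation}\label{sL2}
\int(\wh s-s)^2f\le CI/\ln^2n\,.
\end{equation}
Since $\int\wh s\,'f=\int\wh s\,sf$, it follows from \eqref{slope}--\eqref{sL2} that $\wh I=I(1+O(1/\ln n))$.

{\em The preliminary estimate.} Let $u$ be the first multiple of $1/\Omega$ with $u\ge U_0$. By subadditivity and \eqref{scale}, $\sqrt{\Delta\Psi(u)}\le2L^{-1/2}$. So $u\in\Lambda$ and $|\wh\varphi(u)|\ge1/2$, which shows that $\wh u$ exists and $\wh u\ge U_0$. On the other hand $|\varphi(\wh u)|\ge1/3$. By \eqref{UV}, Proposition \ref{Pr.core} and Lemma \ref{Le.F} (ii),
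\begin{equation}\label{uhat}
c\,n^{-\ve}\sqrt I\le\wh u\le\sqrt{8I}\,.
\end{equation}
Define the i.i.d. variables
$$
e_j=\frac1{\wh u}\arg\Big(\frac1{m\,\wh\varphi(\wh u)}\sum_{l=2m+1}^{3m}e^{\ii\wh u\eta_{l,j}}\Big)\,,\qquad
\bar e_j=e_j{\bf1}_{\{\wh u|e_j|\le7\tau\}}\,.
$$
If the average of the exponentials is within $\tau$ of $\varphi(\wh u)$, the expression in brackets is within $4\tau$ of one, and then $e_j=\bar e_j$. So $e_j=\bar e_j$ for all $j$, except with probability at most $4pe^{-m\tau^2/4}\le\exp(-n^{1/4})$.

We claim that in this case $\wt\beta_j=\beta_j+e_j$. The first two conditions in \eqref{lift} are clear. Further, $\nabla^k\theta_j=\Delta^{k+1}\int S^{(k)}M_j$, where the B-spline $M_j$ is a probability density bounded by $1/\Delta$ and supported on an interval of length $(k+1)\Delta\le1$. Hence $|\nabla^k\beta_j|\le\sqrt r\,\Delta^{k+1/2}$. By \eqref{adm}, $I\Delta^{2k+1}\le1/\ln^2n$. Since $K\ge k$ for large $n$, \eqref{uhat} gives
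$$
|\wh u\,\nabla^K(\beta_j+e_j)|\le2^K\Big(\frac{\sqrt{8r}}{\ln n}+7\tau\Big)<\pi\,.
$$
The claim follows from the uniqueness in \eqref{lift}. This proves (i) with
$$
\zeta_j=\bar e_j+\frac1{(n-3m)\wh I}\sum_{l=3m+1}^n\wh s(\eta_{l,j}-\bar e_j)\,.
$$

{\em The correction.} The $\zeta_j$ are i.i.d., and $|\bar e_j|\le C\tau n^\ve/\sqrt I$. The Taylor formula gives
$$
\E(\zeta_j|\bar e_j)=\frac1{\wh I}\int\wh sf+\frac{\bar e_j}{\wh I}\Big(\wh I-\int\wh s\,'f\Big)+O\Big(\frac{\bar e_j^2\,\|\wh s\,''\|_\infty}{I}\Big)\,.
$$
The first term is a constant. By \eqref{slope} and \eqref{sder} the other two are bounded by
$$
\frac{C\tau^2n^{2\ve+3/20}}{\sqrt I}=\frac{Cn^{-1/150}}{\sqrt{nI}}\,.
$$
Also $\|\wh s(\cdot-\bar e_j)-\wh s\|_\infty\le Cn^{-1/5}\sqrt I$. By \eqref{sL2}, the variance of $\wh s(\eta_{l,j}-\bar e_j)$ given $\bar e_j$ is $I(1+O(1/\ln n))$. These two facts give the formula for $\Var\,\zeta_j$. Finally, the fourth central moment of $\zeta_j$ given $\bar e_j$ is at most
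$$
C(nI)^{-2}+Cn^{-3}I^{-4}\|\wh s\|_\infty^4\le C(nI)^{-2}\,.
$$
With the bound on the conditional mean this proves (ii). \qed

\subsection{Proof of Theorem \ref{Th.low}}

Define $H=H(r)$ by
\begin{equation}\label{H}
(2H)^{2k+1}=\frac{(k+1)(2k+1)}{k\pi^{2k}}\,rv\,.
\end{equation}
A direct calculation gives
\begin{equation}\label{Pins}
\frac{r}{(2\pi H)^{2k}}+\frac{4k^2H}{(k+1)(2k+1)v}=\frac{2kH}{(k+1)v}=l_k(r)\,v^{-2k/(2k+1)}\,.
\end{equation}
Fix $0<\delta<1$ and take $H=H((1-\delta)r)$. For $1\le h(i)<H$ put
$$
c_i=\varsigma_iz_i\,,\qquad\varsigma_i^2=v^{-1}\big((H/h(i))^k-1\big)\,.
$$
Here the $z_i$ are i.i.d. with a smooth compactly supported density, $\E z_i^2=1$ and Fisher information at most $1+\delta$. Such a density is obtained by smoothly truncating the square root of the Gaussian density and rescaling.

The function $S=\sum c_i\phi_i$ lies in $W_{k,r}$ when $\sum a_ic_i^2\le r$, where $a_i=\sum_{j=0}^k(2\pi h(i))^{2j}$. We have $\sum a_i\varsigma_i^2\to(1-\delta)r$ and $a_i\varsigma_i^2\le C/H$. Thus $\|S\|\le C$, and the Hoeffding inequality gives $\P(S\notin W_{k,r})\le e^{-cH}$. It is enough to consider estimators with $\|\wh S\|^2\le r$. By Lemma \ref{Le.VT},
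$$
\cR_Q^*\ge\frac1{(1+\delta)v}\sum_{1\le h(i)<H}\Big(1-\frac{h(i)^k}{H^k}\Big)-Ce^{-cH}=\frac{1+o(1)}{1+\delta}\,\frac{2kH}{(k+1)v}\,.
$$
It remains to use \eqref{Pins} and to let $\delta\to0$. \qed

\subsection{Proof of Theorem \ref{Th.up}}

The loss of $S^*$ is at most $4\ln^2n$, and $v\le n^{a(2k+1)}$. So the event excluded in Theorem \ref{Th.Z} (i) contributes a negligible amount to the risk. The final projection does not increase the loss. It is therefore enough to bound, on $A$ and conditionally on the first $2m$ periods, the risk of $\wt S=\sum c_i^*\phi_i$ computed from the variables $\theta_j-\theta_1+\zeta_j$.

Let $c_i$ be the Fourier coefficients of $S$. For $1\le h(i)<p/2$ the vectors $(\phi_i(t_j)/\sqrt p)_j$ are orthonormal and orthogonal to the constants. The integral of $\phi_i$ over the $j$th cell is $\Delta\gamma_i\phi_i(t_j)$. Hence
$$
w_i=\gamma_ic_i+x_i+\epsilon_i\,,\qquad\epsilon_i=\sum_j(\zeta_j-\E\zeta_j)\phi_i(t_j)\,,
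$$
where $x_i$ is the contribution of the frequencies $h\ge p/2$ of $S$. Averaging over cells is a contraction in ${\bf L}_2$, so
$$
\sum_ix_i^2\le\sum_{h(i)\ge p/2}c_i^2\le r(\pi p)^{-2k}\,.
$$
The $\epsilon_i$ are uncorrelated with variance $\sigma^2=p\,\Var\,\zeta_1=(1+O(1/\ln n))/v$. In particular $\sigma^2\le\wh\sigma^2\le(1+o(1))\sigma^2$. The sum $\sum_{i\in B_b}\epsilon_i^2/p$ is the quadratic form of a projection of rank $d_b$ in centered i.i.d. variables with bounded kurtosis. Therefore $\Var\sum_{i\in B_b}\epsilon_i^2\le Cd_b\sigma^4$.

Put $A_b=\sum_{i\in B_b}\gamma_i^2c_i^2$ and $\underline\gamma_b=\min_{i\in B_b}\gamma_i$. There are at most $C\ln^2n$ blocks. Lemma \ref{Le.JS} and the Minkowski inequality give
\begin{equation}\label{mink}
\big(\E\|\wt S-S\|^2\big)^{1/2}\le\Big(\frac{\wh\sigma^2}{\sigma^2}\sum_b\frac1{\underline\gamma_b^2}\,\frac{A_b\,d_b\sigma^2}{A_b+d_b\sigma^2}\Big)^{1/2}+Cp^{-k}+C\sigma\ln n\,.
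\end{equation}
By \eqref{adm} the last two terms are $o(v^{-k/(2k+1)})$.

Take $H$ from \eqref{H} and $\lambda_b=(1-(h_b/H)^k)_+$. We have
$$
\frac{A_b\,d_b\sigma^2}{A_b+d_b\sigma^2}\le(1-\lambda_b)^2A_b+\lambda_b^2d_b\sigma^2\,.
$$
Within a block $\gamma_i/\underline\gamma_b=1+O(1/\ln n)$ and $1-\lambda_b\le(h(i)/H)^k$. So
$$
\sum_b\underline\gamma_b^{-2}(1-\lambda_b)^2A_b\le(1+o(1))\,r\,(2\pi H)^{-2k}\,.
$$
Since $H=o(p)$, we have $\underline\gamma_b=1+o(1)$ whenever $\lambda_b>0$. Comparison with an integral gives
$$
\sum_b\lambda_b^2d_b\le2\Big(1+\frac1{\ln n}\Big)H\int_0^1(1-t^k)^2\,\d t=(1+o(1))\frac{4k^2H}{(k+1)(2k+1)}\,.
$$
We substitute these bounds in \eqref{mink} and use \eqref{Pins}. \qed

\subsection{Proof of Theorem \ref{Th.imp}}

Let $M=n^5$ and let $x=(x_1,\dots,x_M)$ have i.i.d. ${\cal N}(0,n^{20})$ coordinates. Denote by $Q_x$ the law of the sum of a standard Brownian motion and an independent compound Poisson process of rate $n$, whose jumps are chosen uniformly among $x_1,\dots,x_M$. Denote by $Q_\infty$ the same law with ${\cal N}(0,n^{20})$ jumps. Put $\mu=n/p$ and
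$$
{\cal B}=\{p:\ \ln^{1/4}n\le\mu\le\ln^{1/2}n\}\,,\qquad\mbox{so that}\quad\sum_{p\in{\cal B}}\frac1p\sim\frac{\ln\ln n}4\,.
$$
With probability tending to one $\max|x_i|\le n^{11}$, and then $Q_x\in\cQ_n$. For $p\in{\cal B}$, parts (i) and (ii) of Lemma \ref{Le.F}, the latter at $u=\sqrt p$, give $ne^{-1-4\mu}\le v\le n$ under $Q_x$. So these frequencies are admissible. Fix $p\in{\cal B}$.

{\em Unknown noise.} The Fisher information is convex. Hence under $Q_\infty$ we have $I\le pe^{-\mu}+n^{-20}$ and $v\le v_0=2ne^{-\mu}$. Let $d=[cv_0^{1/(2k+1)}]$, and take the prior
$$
S=v_0^{-1/2}\sum_{i=2}^{d+1}z_i\phi_i\,,
$$
where the $z_i$ are i.i.d. with density $\cos^2(\pi z/2)$ on $[-1,1]$. For small $c$ it is supported in $W_{k,r}$, and $\|S\|^2\le D=d/v_0$. By Lemma \ref{Le.VT} its Bayes risk under $Q_\infty$ is at least $D/(1+\pi^2)$.

Project $\wh S_p$ on the ball of radius $\sqrt D$, and let $R(x)\in[0,4D]$ be the Bayes risk of this projection under $Q_x$. The probability that two jumps on $[0,n]$ use the same index is at most $n^4/(2M)$. So the average of $Q_x$ over $x$ is within $1/(2n)$ of $Q_\infty$ in total variation on $[0,n]$. It follows that the mean of $R(x)$ is at least $D/12$. Consequently, with probability at least $1/96$ over $x$,
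\begin{equation}\label{unknown}
\cR_{Q_x}(\wh S_p)\ge R(x)\ge D/24\ge c\,(ne^{-\mu})^{-2k/(2k+1)}\,.
\end{equation}

{\em Known noise.} A statistician who knows $x$ keeps the increments lying within distance one of some $x_i$, and subtracts the nearest $x_i$. Consider the event, not depending on $S$, on which
\begin{itemize}
\item all Brownian increments are at most $1/2$ in modulus;
\item for each increment and each $i$, its jump part is at distance more than two from $x_i$, unless it consists of a single jump with index $i$;
\item each of the $p$ cells has exactly one jump in at least $n_1=[n\mu e^{-\mu}/2]$ periods.
\end{itemize}
A nonzero integer combination of the $x_i$ falls in $[-2,2]$ with probability at most $2n^{-10}$. So, on average over $x$, the second property fails with probability at most $2npMn^{-10}\le2n^{-3}$. The other two fail with probability at most $e^{-\sqrt n}$. Hence, outside a set of $x$ of probability $3/n$, the event has $Q_x$-probability at least $1-n^{-2}$.

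Since $|\theta_j|\le1/2$, on this event the retained values are exactly the increments of the signal plus the Brownian motion over the intervals with one jump. These intervals are independent of the Brownian motion. So the averages of the first $n_1$ values in each cell coincide on this event with independent ${\cal N}(\theta_j,\Delta/n_1)$ variables. Compute the $w_i$ from these averages, take $\sum w_i\phi_i/\gamma_i$ over $1\le h(i)\le n_1^{1/(2k+1)}$, and project on the ball of radius $\sqrt r$. If too few values are retained, use the zero estimate. The decomposition of $w_i$ in the proof of Theorem \ref{Th.up} shows that
\begin{equation}\label{known}
\cR^*_{Q_x}\le C\big(n_1^{-2k/(2k+1)}+p^{-2k}+n^{-2}\big)\le C\,(n\mu e^{-\mu})^{-2k/(2k+1)}\,.
\end{equation}

Thus for each $p\in{\cal B}$, with probability at least $1/100$ over $x$, we have $Q_x\in\cQ_n$ together with \eqref{unknown} and \eqref{known}. The ratio of the two risks is then at least $c\mu^{2/3}\ge c\ln^{1/6}n$. Summing over $p\in{\cal B}$ with weights $1/p$, we find one $x$ for which this happens on a set ${\cal E}$ with $\sum_{p\in{\cal E}}1/p\ge(\ln\ln n)/500$. \qed

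\subsection{Proof of Proposition \ref{Pr.lat}}

Put $p_1=n^{2+\delta/(2k+2)}$ and $\ell=c_0p_1^{-k-1/2}$ with a small $c_0>0$. Let $\xi_t=n\ell\,w_t+\ell N_t$, where $w$ is a standard Brownian motion and $N$ is an independent Poisson process of rate $n^8$. Then $Q\in\cQ_n$. Let $n^2\le p\le p_1$. Parts (i) and (ii) of Lemma \ref{Le.F}, the latter at $u=2\pi/\ell$, give
$$
\frac{cn}{p\ell^2}\le v\le\frac1{n\ell^2}\le n^{1+\delta}p^{2k}\le p^{2k+1}\,.
$$
Hence $v^{-2k/(2k+1)}\le p/v\le Cp^2\ell^2/n$.

Let $S$ be equal to $p\ell$ and $-p\ell$ on two arcs made of equally many cells. On the remaining two or three cells, which separate the arcs, join these values smoothly at scale $\Delta$, with zero integral over each cell. Then $\sum_{i\le k}\|S^{(i)}\|^2\le C\ell^2p^{2k+1}\le r$ and $\|S\|^2\ge p^2\ell^2/2$. Every $\theta_j$ is $0$ or $\pm\ell$, so this signal only shifts the Poisson counts by at most one.

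The squared Hellinger distance between a Poisson law of mean $\lambda$ and its unit shift is at most $1/\lambda$. For the whole sample it is therefore at most $np^2/n^8\to0$. The signals $S$ and $0$ cannot be distinguished, and the two point bound gives $\cR_Q^*\ge cp^2\ell^2$. \qed

\section{Conclusion}

For a sampled periodic signal in the range \eqref{adm}, and outside $O(\ln\ln n)$ octaves of frequencies, the difficulty of a given L\'evy noise is described by one number, the Fisher information of its increment. A single James--Stein procedure then attains the exact minimax risk for the noise which is present. The order of the exceptional set cannot be improved uniformly over $\cQ_n$ when $a\ge12$.

The results are asymptotic. The powers of $\ln n$ and the size of the frequency grid were chosen to keep the proofs short, and not for computation. We have not determined the minimax risk, or the exact price of adaptation, at the exceptional frequencies.

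\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{Pr.bands}}

Let $p_*$ be the largest admissible frequency, if there is one, and let $b=a(2k+1)$. By \eqref{adm} the Fisher information of $\xi_{1/p_*}$ is at most $n^b$. Lemma \ref{Le.F} (ii) gives
$$
\Psi(u)\ge\frac{p_*}2\ln(1+u^2n^{-b})\,.
$$
So ${\bf R}_1)$ holds for all $p\le p_*/(2L)$, and $G(p_*)\le14n^b$. By \eqref{scale}, $G(1)\ge2n^{-2a}$.

Consider the $p\in[L,p_*/(2L)]$ which violate ${\bf R}_2)$. For each of them the nondecreasing function $\ln G$ grows by more than $\ve\ln n$ on $[p/L,pL]\subset[1,p_*]$. A maximal family of such frequencies with disjoint intervals has therefore at most $(b+2a+1)/\ve$ members. Every other such frequency is within a factor $L^2$ of a member. It remains to add the intervals $[1,L]$ and $[p_*/(2L),p_*]$ and to recall that $L^4=\ln^{64}n$. \qed

\subsection{Proof of Proposition \ref{Pr.ex}}

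An admissible frequency satisfies $n^{1/(a(2k+1))}\le p\le n^a$. So $p\ge L$, and ${\bf R}_1)$ holds in both cases. In case (i), $\underline\sigma_nu^2\le2\Psi(u)\le\overline\sigma_nu^2$, which gives $G(pL)/G(p/L)\le L^2\overline\sigma_n/\underline\sigma_n=n^{o(1)}$. In case (ii), $G(z)=z^{2/\alpha+o(1)}$ as $z\to\infty$, and the ratio is again $n^{o(1)}$. \qed

\subsection{Proof of Lemma \ref{Le.F}}

The score of a sum of independent variables is the conditional expectation of the score of one summand, which gives (i). For (ii), apply the Cauchy--Schwarz inequality to
$$
\int s(x)(e^{\ii ux}-\varphi(u))f(x)\,\d x=\ii u\varphi(u)\,.
$$

For (iii), put $h=g^{*3}$ and $M(x)=\sup_{|z-x|\le1/b}|h''(z)|$. Since $h\ge0$, we have $0\le h-t|h'|+t^2M/2$ for $0\le t\le1/b$. If $2h/|h'|\le1/b$, this choice of $t$ gives $(h')^2/h\le2M$. Otherwise $(h')^2/h\le4b^2h$. Also
$$
\int M\le\int|h''|+\frac2b\int|h'''|\le3b^2\,.
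$$
Hence $I_2(h)\le10b^2$. From $f''=h'*h'$ and the Cauchy--Schwarz inequality, $\int(f'')^2/f\le I_2(h)^2$. Finally, for $\delta>0$ integration by parts gives
$$
\int\frac{(f')^4}{(f+\delta)^3}=\frac32\int\frac{(f')^2f''}{(f+\delta)^2}\le\frac32\Big(\int\frac{(f')^4}{(f+\delta)^3}\Big)^{1/2}I_2(h)\,.
$$
Letting $\delta\to0$ we obtain (iii). \qed

\subsection{A property of the James--Stein rule}

\begin{lemma}\label{Le.JS}
Let $d\ge2$ and $\vartheta,x\in\bbr^d$. Let $\epsilon$ be a centered random vector with uncorrelated coordinates of variance $\sigma^2>0$ and $\Var|\epsilon|^2\le C_0d\sigma^4$. For $t\ge d\sigma^2$ put $T(w)=(1-t/|w|^2)_+w$. Then
$$
\big(\E|T(\vartheta+x+\epsilon)-\vartheta|^2\big)^{1/2}\le\Big(\frac{t|\vartheta|^2}{|\vartheta|^2+d\sigma^2}\Big)^{1/2}+2|x|+(4+2\sqrt{C_0})\,\sigma\,.
$$
\end{lemma}

\begin{proof}
Let $e$ be a unit vector with $\vartheta=|\vartheta|e$, and let $z=(\epsilon,e)$. Let $\epsilon'$ be the vector of length $\sqrt d\sigma$ in the direction of $\epsilon-ze$, or in any direction orthogonal to $e$ if $\epsilon=ze$. Then
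$$
|\epsilon-\epsilon'|\le2|z|+\big||\epsilon|-\sqrt d\sigma\big|\,,
$$
and hence $(\E|\epsilon-\epsilon'|^2)^{1/2}\le(2+\sqrt{C_0})\sigma$. The map $T$ is Lipschitz with constant two, so it remains to bound the loss at $\vartheta+\epsilon'$.

Put $A=|\vartheta|^2$ and $W=|\vartheta+\epsilon'|^2=A+d\sigma^2$. If $W\le t$, the loss is $A\le tA/W$. If $W>t$, then $0\le t-d\sigma^2<A$, and the loss equals
$$
\frac{Ad\sigma^2+(t-d\sigma^2)^2}{W}\le\frac{tA}{W}\,.\qedhere
$$
\end{proof}

\end{document}
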